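# Least Cores of Supermodular Cooperative Games under Population Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A value division in a least core maximizes the margin by which coalitions prefer to stay. A population monotonic scheme specifies a division for every possible set of participants, so that nobody loses when others join. Supermodular games admit both. In this paper, we determine the worst-case factor by which the margin must shrink when one population monotonic scheme has to serve all sets of participants. For supermodular games with $n$ players, this factor is at least $n/2-O(\log n)$ for the strong least core and at least $n-O(\log n)$ for the weak least core. We give a new polynomial-time rule that loses factors of at most $n/2$ and $n-1$, whereas the Shapley value can lose an exponential factor of the strong margin. For induced subgraph games on hypergraphs of rank at most $r$, the two factors are $\Theta(\min\{r,\sqrt n\})$ and $\Theta(r)$. For airport games, the factor for the weak least core tends to $3/2$.

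## Introduction

The manager of a shared service rarely knows in advance who will use it. A taxi-sharing platform, for example, needs a tariff that divides the fare for whichever group turns up. Two requirements on such a tariff are natural. First, no subgroup should want to take its own taxi, and it should prefer to stay by a clear margin. Second, no passenger should pay more because someone else got in. The first requirement leads to the *strong* and *weak least cores*. The second is called *population monotonicity* (Sprumont 1990).

Each requirement can be met on its own in supermodular games. Hatano and Yoshida (2017) characterized the strong and weak least core values of these games by partitions and copartitions of the players. They also computed optimal divisions for the induced subgraph game on hypergraphs and for the airport game. The Shapley value, on the other hand, is population monotonic in every supermodular game (Sprumont 1990).

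Sometimes the two requirements agree. For ordinary graphs, the strong least core division of Hatano and Yoshida splits every edge equally between its endpoints, and this is population monotonic. We ask how far this agreement extends to the other games that they study.

We define the *price of monotonicity* of a game as the smallest $\rho$ for which some population monotonic scheme attains at least a $1/\rho$ fraction of the optimal margin for every set of participants. The table shows the worst-case price for games with $n$ players.

| Class of games | Strong least core | Weak least core |
|---|---|---|
| Supermodular | between $n/2-O(\log n)$ and $n/2$ | between $n-O(\log n)$ and $n-1$ |
| Induced subgraph, rank at most $r$ ($2\le r\le n$) | $\Theta(\min\{r,\sqrt n\})$ | $\Theta(r)$ |
| Airport | $1$ (previously known) | between $3/2-1/n$ and $3/2$ |

The lower bounds hold even for schemes that know the whole game and have unlimited computing power. The upper bounds are attained by polynomial-time rules that look only at the players who are present.

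The first row calls for a new rule. We show that the Shapley value, like every other random-order value, can lose an exponential factor of the strong margin. Our *cluster rule* gives every coalition at least a $1/n$ fraction of the gain from its cooperation with the remaining players. The second row separates the two least cores: on general hypergraphs, the price is $\Theta(\sqrt n)$ for one and $\Theta(n)$ for the other.

## Related Work

Population monotonic rules for supermodular games include the random-order values (Sprumont 1990), the egalitarian solution (Dutta and Ray 1989; Dutta 1990), and generalizations of the latter (Hokari 2000). In cost sharing, the same property is called cross-monotonicity, and it underlies the group-strategyproof mechanisms of Moulin and Shenker (2001).

The closest earlier work concerns the nucleolus, which is one particular division in the strong least core. Sönmez (1994) showed that it is not population monotonic on supermodular games in general, but that it is on airport games. Maschler, Potters, and Reijnierse (2010) extended the positive result to standard tree games. Our lower bounds apply to every selection from the least cores and to approximate selections. We know of no earlier bounds of this kind. Recent algorithms for the least core and the nucleolus of supermodular games (Maggiorano, Sosso, and Stauffer 2025) treat a fixed set of players.

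Immorlica, Mahdian, and Mirrokni (2008) bounded the fraction of the cost that cross-monotonic schemes can recover in covering and facility location games. We borrow their idea of averaging over symmetric subgames. In our setting the whole value can always be divided, and it is the margin that is lost.

The cluster rule combines two known ideas. One is the principal sequence of partitions of a submodular function (Narayanan 1991), which has been used for clustering (Nagano, Kawahara, and Iwata 2010; Chan et al. 2016). The other is equal sharing inside growing components, which gives population monotonic schemes for spanning tree games (Jain and Vazirani 2001; Norde, Moretti, and Tijs 2004). To our knowledge, the resulting rule for general supermodular games and its guarantees are new.

## Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\boldsymbol{x}(S)=\sum_{i\in S}\boldsymbol{x}(i)$. A subset $S$ of $T$ is *nontrivial* if $\emptyset\subsetneq S\subsetneq T$. The parts of a partition are always nonempty, and $\mathcal P_2(T)$ denotes the family of partitions of $T$ with at least two parts.

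### Cooperative Games

A *game* is a pair $(V,\nu)$, where $|V|=n$ and $\nu:2^V\to\mathbb R$ satisfies $\nu(\emptyset)=0$. All games in this paper are *supermodular*, meaning that
$$\nu(S)+\nu(T)\le\nu(S\cap T)+\nu(S\cup T)\qquad\text{for all }S,T\subseteq V.$$
Algorithms for general games access $\nu$ through a value oracle.

A *division* for $T\subseteq V$ is a vector $\boldsymbol{x}\in\mathbb R^T$ with $\boldsymbol{x}(T)=\nu(T)$. The *surplus* of $S\subseteq T$ is $\boldsymbol{x}(S)-\nu(S)$. For $|T|\ge2$, the *strong margin* and the *weak margin* of $\boldsymbol{x}$ are
$$\min_{\emptyset\subsetneq S\subsetneq T}\big(\boldsymbol{x}(S)-\nu(S)\big)\qquad\text{and}\qquad\min_{\emptyset\subsetneq S\subsetneq T}\frac{\boldsymbol{x}(S)-\nu(S)}{|S|}.$$
Let $\epsilon^{\mathrm s}(T)$ and $\epsilon^{\mathrm w}(T)$ be their maxima over all divisions for $T$. The maximizers form the strong and weak least cores of the subgame on $T$. In the sign convention of Hatano and Yoshida, the least core values are $-\epsilon^{\mathrm s}(T)$ and $-\epsilon^{\mathrm w}(T)$. Both maxima are nonnegative because the core is nonempty (Shapley 1971).

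We define
$$\kappa_T(S)=\nu(T)-\nu(S)-\nu(T\setminus S),\qquad \sigma(T)=\min_{\mathcal S\in\mathcal P_2(T)}\frac{\nu(T)-\sum_{S\in\mathcal S}\nu(S)}{|\mathcal S|-1},$$
with $\sigma(T)=\infty$ for a singleton $T$. Both quantities are nonnegative. Under any division, the surpluses of the parts of a partition $\mathcal S$ sum to $\nu(T)-\sum_{S\in\mathcal S}\nu(S)$. Hence, for every nontrivial $S\subset T$,
$$\epsilon^{\mathrm s}(T)\le\frac{\kappa_T(S)}2,\qquad \epsilon^{\mathrm w}(T)\le\frac{\kappa_T(S)}{|T|},\qquad \epsilon^{\mathrm s}(T)\le\sigma(T).\tag{1}$$
These bounds also follow from Theorems 2 and 3 of Hatano and Yoshida (2017).

### Population Monotonicity

A *scheme* assigns a division $\boldsymbol{x}_T$ to every nonempty $T\subseteq V$. It is *(population) monotonic* if
$$\boldsymbol{x}_S(i)\le\boldsymbol{x}_T(i)\qquad\text{whenever }i\in S\subseteq T.$$
All surpluses of a monotonic scheme are nonnegative, because $\boldsymbol{x}_T(S)\ge\boldsymbol{x}_S(S)=\nu(S)$. A convex combination of monotonic schemes is monotonic.

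Let $\mathrm{type}\in\{\mathrm s,\mathrm w\}$. A scheme is *$\rho$-approximate* for this type if the corresponding margin of $\boldsymbol{x}_T$ is at least $\epsilon^{\mathrm{type}}(T)/\rho$ for every $T$ with $|T|\ge2$. The *price of monotonicity* of a game is the least $\rho\ge1$ for which a monotonic $\rho$-approximate scheme exists. We write $\rho^{\mathrm{type}}(n)$ for its supremum over supermodular games with $n$ players.

It matters that the guarantee is required for every $T$. For one fixed $T$ there is no conflict, since any core division of a supermodular game extends to a monotonic scheme (Sprumont 1990).

## The Price of Monotonicity in Supermodular Games

In this section, we determine $\rho^{\mathrm s}(n)$ and $\rho^{\mathrm w}(n)$ up to an additive $O(\log n)$ term.

### Lower bound

Suppose that $k$ passengers with the same unit fare share a taxi. One of them saves at least $1-1/k$. Newcomers now bind the other passengers tightly together. A least core division would give this group a large share of the last passenger's saving, but monotonicity forbids taking it back.

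**Theorem 1.** *Let $n\ge10$ and $k=n-2\lceil\log_2n\rceil$. Then $\rho^{\mathrm s}(n)\ge k/2$ and $\rho^{\mathrm w}(n)\ge k-1$.*

*Proof.* Let $\ell=\lceil\log_2n\rceil$, and split $V$ into a set $U$ of size $k\ge2$ and a set $D$ of size $2\ell$. Since $\binom{2\ell}{\ell}\ge2^\ell\ge k$, we can choose distinct $\ell$-element sets $D_u\subseteq D$ for $u\in U$. Put $T_u=U\cup D_u$ and $H_u=T_u\setminus\{u\}$, and define
$$\nu(S)=\max\{|S\cap U|-1,\,0\}+2n\,\big|\{u\in U: H_u\subseteq S\}\big|.$$
The first term is a convex function of $|S\cap U|$, and each indicator of $H_u\subseteq S$ is supermodular. Hence $\nu$ is supermodular. Among the sets $H_v$, only $H_u$ is contained in $T_u$. Therefore
$$\nu(T_u)=2n+k-1,\qquad\nu(H_u)=\nu(T_u)-1.$$

We first bound the optimal margins for $T_u$. Let $m=|T_u|$ and $\theta\in[0,1]$. Give $\theta$ to $u$ and divide the remainder equally among $H_u$, so that each member of $H_u$ receives at least $2$. The surpluses of $\{u\}$ and $H_u$ are $\theta$ and $1-\theta$. Any other nontrivial $S\subset T_u$ contains $j\ge1$ members of $H_u$, but not all of them. It receives at least $2j$ and has value at most $j$, so its surplus is at least $1$. The choices $\theta=1/2$ and $\theta=1/m$ give
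$$\epsilon^{\mathrm s}(T_u)\ge1/2,\qquad\epsilon^{\mathrm w}(T_u)\ge1/m.$$

Now consider any monotonic scheme. Since $\nu(U)=k-1$, some $u\in U$ has $\boldsymbol{x}_U(u)\ge1-1/k$. For this $u$,
$$\boldsymbol{x}_{T_u}(H_u)-\nu(H_u)=1-\boldsymbol{x}_{T_u}(u)\le1/k.$$
Thus $\boldsymbol{x}_{T_u}$ has strong margin at most $1/k$ and weak margin at most $1/(k(m-1))$. The two prices are therefore at least $k/2$ and $k(m-1)/m\ge k-1$. $\square$

The logarithmic term is needed only because a scheme may inspect absent players. Suppose that a rule computes $\boldsymbol{x}_T$ from the subgame on $T$ alone. We can then take $|D|=1$, find $u$ from $\boldsymbol{x}_U$, and include only the term for $H_u=V\setminus\{u\}$. The same proof gives the bounds $(n-1)/2$ and $n-2$ for such rules.

### The cluster rule

For $t\ge0$, call a nonempty set $C$ *$t$-cohesive* if $\sigma(C)\ge t$. Let $\mathcal C_t(T)$ be the family of maximal $t$-cohesive subsets of $T$, which we call *clusters*. The next lemma comes from the theory of the principal sequence of partitions (Narayanan 1991; Chan et al. 2016). We include a proof for completeness.

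**Lemma 2.** *For every nonempty $T$ and every $t\ge0$, the family $\mathcal C_t(T)$ is a partition of $T$. It consists of singletons when $t$ is large, and*
$$\nu(T)=\sum_{i\in T}\nu(\{i\})+\int_0^\infty\big(|T|-|\mathcal C_t(T)|\big)\,dt.\tag{2}$$

*Proof.* Let $g(t)$ be the maximum of $\sum_{S\in\mathcal S}(\nu(S)+t)$ over all partitions $\mathcal S$ of $T$, including $\{T\}$. Fix $t$, and choose a maximizer $\mathcal S$ with the fewest parts. Each part is $t$-cohesive, since otherwise splitting it would increase the sum.

Let $C\subseteq T$ be $t$-cohesive, and let $S_1,\dots,S_h$ be the parts of $\mathcal S$ that meet it. Put $W_j=C\cup S_1\cup\dots\cup S_j$, with $W_0=C$. Since $W_{j-1}\cap S_j=C\cap S_j$, supermodularity gives
$$\nu(W_j)+\nu(C\cap S_j)\ge\nu(W_{j-1})+\nu(S_j).$$
Summing over $j$, we obtain
$$\nu(S_1\cup\dots\cup S_h)-\sum_{j}\nu(S_j)\ \ge\ \nu(C)-\sum_j\nu(C\cap S_j)\ \ge\ (h-1)t.$$
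Merging $S_1,\dots,S_h$ therefore gives another maximizer, which forces $h=1$. Every $t$-cohesive subset of $T$ thus lies in one part, and $\mathcal S=\mathcal C_t(T)$.

The function $g$ is a maximum of finitely many affine functions. Its derivative is $|\mathcal C_t(T)|$ except at finitely many points. Supermodularity gives $g(0)=\nu(T)$. For large $t$, the partition into singletons is the only maximizer, and $g(t)-t|T|=\sum_{i\in T}\nu(\{i\})$. Integrating the derivative of $g(t)-t|T|$ proves (2). $\square$

Let $C_t(i,T)$ be the cluster of $\mathcal C_t(T)$ that contains $i$. Each cluster $C$ contributes $|C|-1$ to the integrand of (2). The *cluster rule* shares this amount equally among the members of $C$:
$$\boldsymbol{y}_T(i)=\nu(\{i\})+\int_0^\infty\Big(1-\frac1{|C_t(i,T)|}\Big)\,dt.\tag{3}$$

**Theorem 3.** *For every supermodular game, the cluster rule is a monotonic scheme, and each $\boldsymbol{y}_T$ can be computed in polynomial time. For every nontrivial $S\subset T$,*
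$$\boldsymbol{y}_T(S)-\nu(S)\ \ge\ \frac1{|T|}\max\big\{\kappa_T(S),\ \sigma(T)\,|T\setminus S|\big\}.\tag{4}$$

*Proof.* By (2), $\boldsymbol{y}_T$ is a division. Whether a set is $t$-cohesive does not depend on the other players present. Hence $C_t(i,S)\subseteq C_t(i,T)$ for $i\in S\subseteq T$, and monotonicity follows from (3).

The partitions $\mathcal C_t(T)$, together with the values of $t$ at which they change, form the principal sequence of partitions of the submodular function $-\nu$ on $T$. This sequence has at most $|T|$ members and can be found with $O(|T|^2)$ submodular function minimizations (Narayanan 1991; Nagano, Kawahara, and Iwata 2010). The integral in (3) is then a finite sum.

To prove (4), fix $S$. For $C\in\mathcal C_t(T)$, let $a_C$ and $b_C$ be the numbers of clusters of $\mathcal C_t(S)$ and of $\mathcal C_t(T\setminus S)$ that lie in $C$. These clusters partition $C\cap S$ and $C\setminus S$, respectively. Using (3), and (2) for $S$, $T\setminus S$ and $T$, we have
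$$\boldsymbol{y}_T(S)-\nu(S)=\int_0^\infty\sum_{C\in\mathcal C_t(T)}\Big(a_C-\frac{|C\cap S|}{|C|}\Big)\,dt,\tag{5}$$
$$\kappa_T(S)=\int_0^\infty\sum_{C\in\mathcal C_t(T)}(a_C+b_C-1)\,dt.\tag{6}$$

If $C$ lies inside $S$ or inside $T\setminus S$, then it is a cluster of that set, and it contributes zero to both sums. Otherwise $a_C\ge1$ and $b_C\le|C\setminus S|$, so
$$a_C-\frac{|C\cap S|}{|C|}=a_C-1+\frac{|C\setminus S|}{|C|}\ \ge\ \frac{a_C+b_C-1}{|T|}.$$
Comparing (5) with (6) gives the first bound in (4).

The integrand of (5) is always nonnegative. For $t\le\sigma(T)$ we have $\mathcal C_t(T)=\{T\}$, and the integrand is at least $|T\setminus S|/|T|$. This gives the second bound. $\square$

**Corollary 4.** *For $n\ge2$, the cluster rule is $(n/2)$-approximate for the strong least core and $(n-1)$-approximate for the weak least core. Consequently, for $n\ge10$,*
$$\frac n2-\lceil\log_2n\rceil\le\rho^{\mathrm s}(n)\le\frac n2,\qquad n-1-2\lceil\log_2n\rceil\le\rho^{\mathrm w}(n)\le n-1.$$

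*Proof.* By (4), the surplus of $S$ is at least $\kappa_T(S)/|T|$. By (1), this is at least $2\epsilon^{\mathrm s}(T)/n$. It is also at least $\epsilon^{\mathrm w}(T)\ge|S|\,\epsilon^{\mathrm w}(T)/(n-1)$. The lower bounds are those of Theorem 1. $\square$

There is a variant of the least core for which nothing is lost. Suppose that every nontrivial $S$ must have surplus at least $\epsilon|T\setminus S|$. Summing over the parts of a partition shows that $\epsilon\le\sigma(T)/|T|$. By (4), the cluster rule attains this value for all $T$ at once.

### Comparison with the Shapley value

Given an order of the players, the *marginal vector* pays each player the increase in value that he or she brings to the preceding players. A *random-order value* averages these vectors over a distribution on orders that does not depend on the game. The uniform distribution gives the Shapley value.

**Theorem 5.** *Let $n\ge2$ and $N=\binom n{\lfloor n/2\rfloor}$. For every random-order value, there is a supermodular game with $\epsilon^{\mathrm s}(V)\ge1/2$ on which its strong margin is at most $1/N$. The Shapley value is $(N/2)$-approximate for the strong least core of every supermodular game.*

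*Proof.* Some set $A$ of size $\lfloor n/2\rfloor$ is an initial segment of the random order with probability at most $1/N$. Let $B=V\setminus A$. Put $f(S)=1$ if $A\subseteq S$ and $S\cap B\ne\emptyset$, and $f(S)=0$ otherwise. Define
$$\nu(S)=f(S)+2\binom{|S\cap A|}2+2\binom{|S\cap B|}2.$$
A second difference of $f$ can be negative only for two players of $B$, and it is then at least $-1$. The last term compensates for this, so $\nu$ is supermodular. In a marginal vector, $B$ has surplus $1$ if $A$ is an initial segment, and surplus $0$ otherwise. The strong margin of the random-order value is therefore at most $1/N$.

Now give $1$ to both members of each pair inside $A$ or inside $B$. Give a further $1/2$ to one player of $A$ and to one player of $B$. The sets $A$ and $B$ have surplus $1/2$. Every other nontrivial set splits one of the pairs, so its surplus is at least $1-1/2$. Hence $\epsilon^{\mathrm s}(V)\ge1/2$.

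For the last claim, recall that marginal vectors lie in the core (Shapley 1971). In a uniform order of $T$, the members of $S$ come last with probability at least $1/N$, and their surplus is then $\kappa_T(S)$. The claim follows from (1). $\square$

The egalitarian solution has no finite guarantee. If $\nu(\{1\})=2$, $\nu(\{2\})=0$ and $\nu(\{1,2\})=3$, it selects $(2,1)$. This division has margin $0$, although $1/2$ is attainable.

## Induced Subgraph Game

In this section, we determine the order of both prices for induced subgraph games of every rank.

### Definitions

Let $G=(V,E,w)$ be a hypergraph with nonnegative weights. In the *induced subgraph game* (Deng and Papadimitriou 1994; Hatano and Yoshida 2017), $\nu(S)$ is the total weight of the hyperedges contained in $S$. The *rank* is the largest size of a hyperedge. We write $\rho^{\mathrm{type}}(n,r)$ for the supremum of the price over such games with $n$ players and rank at most $r$.

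Here, $\kappa_T(S)$ is the weight of the hyperedges inside $T$ that meet both $S$ and $T\setminus S$. The Shapley value $\boldsymbol{\phi}_T$ splits each hyperedge inside $T$ equally among its members. It is monotonic, and
$$\boldsymbol{\phi}_T(S)-\nu(S)=\sum_{e\subseteq T,\ e\not\subseteq S}w(e)\frac{|e\cap S|}{|e|}\ \ge\ \frac{\kappa_T(S)}{\min\{r,\ |T\setminus S|+1\}}.\tag{7}$$

### The price for the strong least core

Inequality (7) is strong when $T\setminus S$ is small, and (4) is strong when it is large. Averaging the two rules turns out to be optimal up to a constant factor when the rank is unrestricted.

**Theorem 6.** *Let $n\ge12$ and $2\le r\le n$. Let $q$ be the largest prime with $3q^2\le n$, and let $d=\min\{r,q\}$. Then*
$$\frac{dq}{2(d+q)}\ \le\ \rho^{\mathrm s}(n,r)\ \le\ \min\Big\{\frac r2,\ \sqrt n\Big\}.$$
*In particular, $\rho^{\mathrm s}(n,r)=\Theta(\min\{r,\sqrt n\})$, and $\rho^{\mathrm s}(n,r)=(1-o(1))\,r/2$ when $r=o(\sqrt n)$.*

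*Proof.* We first prove the upper bounds. By (7) and (1), the Shapley value is $(r/2)$-approximate. Next, consider the monotonic scheme $(\boldsymbol{\phi}_T+\boldsymbol{y}_T)/2$. Let $S\subset T$ be nontrivial, and put $b=|T\setminus S|$ and $\epsilon=\epsilon^{\mathrm s}(T)$. By (7), (4) and (1), the surplus of $S$ is at least
$$\frac12\Big(\frac{2\epsilon}{b+1}+\frac{\epsilon b}{n}\Big)\ \ge\ \frac\epsilon2\Big(\frac1b+\frac bn\Big)\ \ge\ \frac{\epsilon}{\sqrt n}.$$

For the lower bound, fix $A\subseteq\mathbb F_q$ with $|A|=d$. The elements of $P=A\times\mathbb F_q$ are called *points*, and the points with a given first coordinate form a *column*. For $\alpha,\beta\in\mathbb F_q$, the set $\{(a,\alpha a+\beta):a\in A\}$ is a *line*. There are $q^2$ lines, and each has one point in every column. Every point lies on $q$ lines. Two points in different columns lie on exactly one common line.

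The players are the points, a *twin* $u'$ of each point $u$, and a *hub* $h_L$ for each line $L$. Their number is $2dq+q^2\le n$, and we add isolated players to reach $n$. The hyperedges all have weight $1$, and are of three kinds:

- each line $L$;
- the pair $\{u,u'\}$ for each point $u$;
- the pair $\{u',h_L\}$ for each line $L$ and each $u\in L$.

The rank is $d\le r$.

Fix a point $p$. For each line $L$ through $p$, let
$$B_L=\{h_L\}\cup\{u,u':u\in L\setminus\{p\}\}.$$
These $q$ sets are disjoint. Let $T_p$ be their union together with $p$. The only point of its own column that $T_p$ contains is $p$, so the lines inside $T_p$ are exactly the lines through $p$. Each $B_L$ induces a tree, and $L$ is the only hyperedge inside $T_p$ that joins $B_L$ to the rest.

We claim that $\epsilon^{\mathrm s}(T_p)\ge1/2$. Replace each line through $p$ by a pair consisting of $p$ and another of its points. The hyperedges inside $T_p$ then become the edges of a spanning tree. Give $1/2$ to both ends of each tree edge. A nontrivial set receives the full weight of the hyperedges that it contains, and at least $1/2$ more from a tree edge leaving it. This proves the claim.

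Now let $\boldsymbol{x}$ be any division for $T_p$. We have $\nu(T_p)=\sum_{L\ni p}(\nu(B_L)+1)$, and the surplus of $T_p\setminus B_L$ is $\nu(B_L)+1-\boldsymbol{x}(B_L)$. These $q$ surpluses sum to $\boldsymbol{x}(p)$. Hence the strong margin of $\boldsymbol{x}$ is at most $\boldsymbol{x}(p)/q$.

Finally, consider any monotonic scheme. Monotonicity and $\boldsymbol{x}_V(V\setminus P)\ge\nu(V\setminus P)$ give
$$\sum_{p\in P}\boldsymbol{x}_{T_p}(p)\ \le\ \boldsymbol{x}_V(P)\ \le\ \nu(V)-\nu(V\setminus P)\ =\ q^2+dq.$$
The pairs $\{u',h_L\}$ do not appear in this count, which is the purpose of the twins. As $|P|=dq$, some point $p$ has $\boldsymbol{x}_{T_p}(p)\le q/d+1$. The strong margin of $\boldsymbol{x}_{T_p}$ is then at most $1/d+1/q$. Comparing this with $\epsilon^{\mathrm s}(T_p)\ge1/2$ proves the lower bound.

The asymptotic statements follow because $q\ge\frac12\sqrt{n/3}$ by Bertrand's postulate. $\square$

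Thus, the compatibility found for graphs already fails at rank three. For every fixed rank, no monotonic scheme improves on the worst-case factor of the Shapley value as $n\to\infty$.

### The price for the weak least core

For the weak least core, the price keeps growing after the rank passes $\sqrt n$.

**Theorem 7.** *Let $n\ge6$, $2\le r\le n$ and $d=\min\{r,\lfloor n/3\rfloor\}$. Then*
$$\frac{d\,(n-2d)}{n-d}\ \le\ \rho^{\mathrm w}(n,r)\ \le\ r.$$
*In particular, $\rho^{\mathrm w}(n,r)=\Theta(r)$, and $\rho^{\mathrm w}(n,r)=(1-o(1))\,r$ when $r=o(n)$.*

*Proof.* By (7) and (1), the Shapley value gives $S$ a surplus of at least $|T|\,\epsilon^{\mathrm w}(T)/r$. This proves the upper bound.

For the lower bound, take a hyperedge $e$ with $d$ players and a disjoint path $Q$ with $n-2d$ players. For each $v\in e$, add a player $s_v$, and join it by edges to $v$ and to one end of $Q$. All weights are $1$. Let $T_v=e\cup\{s_v\}\cup Q$, and let $m=|T_v|=n-d+1$.

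We first show that $\epsilon^{\mathrm w}(T_v)\ge1/m$. The hypergraph induced by $T_v$ is connected. Choose a root $z\in T_v$, and give each hyperedge to one of its members closest to $z$. All surpluses are nonnegative. Suppose that $z\in S\subsetneq T_v$, and take a player outside $S$ closest to $z$. The last hyperedge on a shortest path from $z$ to that player is given to a member of $S$ and is not contained in $S$. So $S$ has surplus at least $1$. Averaging over all roots gives every nontrivial $S$ a surplus of at least $|S|/m$.

Now consider any monotonic scheme. Since $\nu(e)=1$, some $v\in e$ has $\boldsymbol{x}_e(v)\le1/d$. Let $S=\{v,s_v\}\cup Q$. Then $\nu(S)=\nu(T_v)-1$, and
$$\boldsymbol{x}_{T_v}(S)-\nu(S)=1-\boldsymbol{x}_{T_v}(e\setminus\{v\})\ \le\ 1-\boldsymbol{x}_e(e\setminus\{v\})\ \le\ \frac1d.$$
The price is therefore at least $d|S|/m\ge d(n-2d)/(n-d)$, which is at least $d/2$. $\square$

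## Airport Game

In the airport game, player $i$ has a fare $c_i\ge0$, and $\nu(S)=-\max_{i\in S}c_i$ for nonempty $S$. We describe a division $\boldsymbol{x}$ by the payments $\boldsymbol{p}=-\boldsymbol{x}$. Given a set $T$ of $m\ge2$ participants, we number them so that $c_1\le\dots\le c_m$, and put
$$\lambda=\min_{k\in[m-1]}\frac{c_k}k.$$
Theorem 10 of Hatano and Yoshida (2017) states that $\epsilon^{\mathrm w}(T)=\lambda/m$.

We use two known rules. For $\theta\in\{0,1\}$, define recursively
$$\boldsymbol{p}^\theta(i)=\min_{i\le k\le m-\theta}\frac{c_k-\boldsymbol{p}^\theta([i-1])}{k-i+1+\theta}\qquad(1\le i\le m-\theta).\tag{8}$$
When $\theta=1$, player $m$ pays the remainder of $c_m$. The vector $\boldsymbol{p}^0$ is the egalitarian solution (Aadland and Kolpin 1998), which is monotonic (Dutta 1990). The vector $\boldsymbol{p}^1$ is the nucleolus (Littlechild 1974), which is monotonic on airport games (Sönmez 1994; Maschler, Potters, and Reijnierse 2010).

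The nucleolus lies in the strong least core, so the strong price of an airport game is $1$. The weak least core behaves differently.

**Theorem 8.** *For $n\ge2$, the supremum of the weak price over airport games with $n$ players lies between $3/2-1/n$ and $3/2$.*

*Proof.* For the lower bound, let $c_1=1$ and $c_2=\dots=c_n=n$. Then $\epsilon^{\mathrm w}(\{1,2\})=1/2$ and $\epsilon^{\mathrm w}(V)=1/n$. Suppose that a monotonic $\rho$-approximate scheme charges player $1$ the amount $a$ when the participants are $\{1,2\}$. The surplus of $\{1\}$ there gives $1-a\ge1/(2\rho)$. When everyone participates, the surplus of $V\setminus\{1\}$ equals the payment of player $1$, which is at most $a$. Hence $a\ge(n-1)/(n\rho)$. Adding the two inequalities gives $\rho\ge3/2-1/n$.

For the upper bound, fix $k\le m-\theta$. By (8), player $i\le k$ pays at most a $1/(k-i+1+\theta)$ fraction of $c_k-\boldsymbol{p}^\theta([i-1])$. Induction on $i$ gives
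$$c_k-\boldsymbol{p}^\theta([i])\ \ge\ c_k\,\frac{k-i+\theta}{k+\theta}\qquad(0\le i\le k).\tag{9}$$
Substituting (9) into (8), we obtain, for every $i<m$,
$$\boldsymbol{p}^1(i)\ge\min_{k<m}\frac{c_k}{k+1}\ge\frac\lambda2,\qquad \boldsymbol{p}^0(i)\ge\min_{k\le m}\frac{c_k}k\ge\frac{(m-1)\lambda}m.\tag{10}$$

Consider the monotonic scheme $\boldsymbol{p}=\frac23\boldsymbol{p}^1+\frac13\boldsymbol{p}^0$, and let $S\subset T$ be nontrivial. If $m\notin S$, let $k=\max S$. The first $k$ payments are nonnegative by (10). By (9), the surplus of $S$ is thus at least
$$c_k-\boldsymbol{p}([k])\ \ge\ \frac23\cdot\frac{c_k}{k+1}\ \ge\ \frac23\cdot\frac{\lambda|S|}m.$$
If $m\in S$, the surplus of $S$ is $\boldsymbol{p}(T\setminus S)$. By (10), this is at least
$$\frac\lambda3+\frac{(m-1)\lambda}{3m}\ \ge\ \frac23\cdot\frac{\lambda|S|}m.$$
Hence the weak margin is at least $\frac23\epsilon^{\mathrm w}(T)$. $\square$

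## Conclusion

We have measured how much of the least core margin survives when players must never lose from the arrival of others. For supermodular games, the best worst-case fractions are asymptotically $2/n$ for the strong least core and $1/n$ for the weak least core, and the cluster rule attains both in polynomial time. For the two families studied by Hatano and Yoshida, the strong least core is the cheaper one to combine with monotonicity. The prices are $\Theta(\sqrt n)$ and $\Theta(n)$ on hypergraphs, and they tend to $1$ and $3/2$ in airport games. The leading constants for hypergraphs of unrestricted rank remain open.

## References

Aadland, D., and Kolpin, V. 1998. Shared irrigation costs: An empirical and axiomatic analysis. *Mathematical Social Sciences* 35(2):203–218.

Chan, C.; Al-Bashabsheh, A.; Zhou, Q.; Kaced, T.; and Liu, T. 2016. Info-clustering: A mathematical theory for data clustering. *IEEE Transactions on Molecular, Biological and Multi-Scale Communications* 2(1):64–91.

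Deng, X., and Papadimitriou, C. H. 1994. On the complexity of cooperative solution concepts. *Mathematics of Operations Research* 19(2):257–266.

Dutta, B. 1990. The egalitarian solution and reduced game properties in convex games. *International Journal of Game Theory* 19:153–169.

Dutta, B., and Ray, D. 1989. A concept of egalitarianism under participation constraints. *Econometrica* 57(3):615–635.

Hatano, D., and Yoshida, Y. 2017. Computing least cores of supermodular cooperative games. In *AAAI*.

Hokari, T. 2000. Population monotonic solutions on convex games. *International Journal of Game Theory* 29:327–338.

Immorlica, N.; Mahdian, M.; and Mirrokni, V. S. 2008. Limitations of cross-monotonic cost-sharing schemes. *ACM Transactions on Algorithms* 4(2).

Jain, K., and Vazirani, V. V. 2001. Applications of approximation algorithms to cooperative games. In *STOC*, 364–372.

Littlechild, S. C. 1974. A simple expression for the nucleolus in a special case. *International Journal of Game Theory* 3:21–29.

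Maggiorano, G.; Sosso, A.; and Stauffer, G. 2025. Faster algorithms for the least-core value and the nucleolus in convex games. arXiv:2509.02380.

Maschler, M.; Potters, J.; and Reijnierse, H. 2010. The nucleolus of a standard tree game revisited: A study of its monotonicity and computational properties. *International Journal of Game Theory* 39:89–104.

Moulin, H., and Shenker, S. 2001. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory* 18:511–533.

Nagano, K.; Kawahara, Y.; and Iwata, S. 2010. Minimum average cost clustering. In *NIPS*.

Narayanan, H. 1991. The principal lattice of partitions of a submodular function. *Linear Algebra and its Applications* 144:179–216.

Norde, H.; Moretti, S.; and Tijs, S. 2004. Minimum cost spanning tree games and population monotonic allocation schemes. *European Journal of Operational Research* 154(1):84–97.

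Shapley, L. S. 1971. Cores of convex games. *International Journal of Game Theory* 1(1):11–26.

Sönmez, T. 1994. Population-monotonicity of the nucleolus on a class of public good problems. Manuscript, University of Rochester.

Sprumont, Y. 1990. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior* 2(4):378–394.
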